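# Short Proofs for the Two-Step Estimator of Dynamic CoVaR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint dynamic models for the Value-at-Risk (VaR) and the systemic risk measure CoVaR can be fitted by the two-step M-estimator of Dimitriadis and Hoga. Its second-step objective jumps as a function of the first-step parameter. We give short proofs that the estimator is consistent and asymptotically normal in correctly specified models, under a subset of the original regularity conditions. Consistency follows from the assumed uniform law of large numbers and two elementary bounds on expected scores. For asymptotic normality, we round the estimator to a single grid and apply one exponential martingale inequality, which removes the need for chaining and for the implicit function theorem. We read the original identification condition uniformly in the parameter, as the original proof also requires. An example shows that consistency can fail under the pointwise reading.

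**Keywords:** Asymptotic Normality, Consistency, CoVaR, Martingales, Two-Step Estimation

**JEL classification:** C13 (Estimation); C22 (Time-Series Models); C58 (Financial Econometrics)

## 1 Motivation

Supervisors want to know how large the losses of the financial system can be on days when a given bank is in trouble. The CoVaR of Adrian and Brunnermeier (2016), in the version of Girardi and Ergün (2013), answers this question with a conditional quantile. To forecast it, Dimitriadis and Hoga (2022), henceforth DH, extend the CAViaR models of Engle and Manganelli (2004) to the pair (VaR, CoVaR). They fit the VaR by quantile regression, and the CoVaR by a second quantile regression on the days with a fitted VaR exceedance. Their main theorem (Theorem 1 there) states that this estimator is consistent. Their Theorem 3 adds asymptotic normality.

Both proofs are laborious. For consistency, DH verify a lemma of White (1980) twice. This involves two four-case computations of expected scores and a bracketing bound for the exceedance indicator. For normality, they follow Engle and Manganelli (2004) and Patton et al. (2019) in using Weiss's (1991) version of Huber's (1967) lemma. They apply it three times, construct a random centering point by the implicit function theorem, and go through more than twenty lemmas.

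We know of no shorter treatment of this model class. Hoga (2024) handles linear CoVaR regressions by convexity, which is lost in recursive models. Noh and Lee (2016) study nonlinear dynamic quantile models by extending Huber's lemma. Cai et al. (2026) analyze a two-step estimator for the Expected Shortfall, where an orthogonality property makes the first step negligible. The CoVaR lacks this property in general.

Our first contribution is a short proof of consistency. We center the scores and pass to expectations before dealing with the first-step estimate. Centering bounds the score difference by a quantity known one period earlier, so that the discontinuous indicator integrates to a Lipschitz function. One double integral then gives identification in both steps.

Our second contribution is a short proof of asymptotic normality, under additional smoothness, moment, nonsingularity and mixing conditions that DH also impose. We treat both steps at once and round the estimator to a grid of mesh $1/n$. The rounded estimator still nearly solves the first-order conditions. It is therefore enough to expand these conditions at polynomially many deterministic points, and a union bound does so.

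One point of interpretation concerns both results. DH do not say that their identification condition holds uniformly in the parameter, but their appeal to White's lemma needs this, and we assume it. Proposition 1 shows that their consistency statement is false under the pointwise reading. It also shows that the two readings agree for stationary or Lipschitz models on compact parameter spaces.

The individual tools are known. The consistency argument has the usual form for M-estimators (van der Vaart, 1998, Section 5.2), uses centering as in Huber (1967), and rests on the integral identity of Knight (1998). The lower bound it produces is the one that DH obtain, following Weiss (1991). Stacking the two steps is standard (Newey and McFadden, 1994, Section 6), and approximate first-order conditions for regression quantiles appear in Ruppert and Carroll (1980). Combining a grid with an exponential inequality goes back to Bahadur (1966); see Wu (2007) for dependent data. Rounding an estimator is a device of Le Cam (van der Vaart, 1998, Section 5.7). What we add is a combination of these tools that covers DH's estimator in a few pages.

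Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in Appendices A–C.

## 2 Modeling and Estimation

### 2.1 Dynamic Models for VaR and CoVaR

Let the losses $(X_t,Y_t)'$, $t\in\mathbb N$, be adapted to a filtration $(\mathcal F_t)$, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, the pair has distribution function $F_t$ and Lebesgue density $f_t$. The marginal distribution functions are $F_t^X,F_t^Y$, with densities $f_t^X,f_t^Y$. The VaR is the $\beta$-quantile of $F_t^X$. The CoVaR is the $\alpha$-quantile of $Y_t$ given $\mathcal F_{t-1}$ and given that $X_t$ is at least as large as its VaR.

A model consists of $\mathcal F_{t-1}$-measurable functions $v_t(\theta^v)$ and $c_t(\theta^c)$, where $\theta=(\theta^v,\theta^c)\in\Theta=\Theta^v\times\Theta^c\subset\mathbb R^p\times\mathbb R^q$. It is correctly specified if, for some $\theta_0\in\Theta$, the values $v_t^0=v_t(\theta_0^v)$ and $c_t^0=c_t(\theta_0^c)$ equal the VaR and the CoVaR for all $t$. In that case,

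$$
\mathbb E_{t-1}\big[\mathbf 1\{X_t\le v_t^0\}-\beta\big]=0,\qquad
\mathbb E_{t-1}\big[\mathbf 1\{X_t>v_t^0\}\big(\mathbf 1\{Y_t\le c_t^0\}-\alpha\big)\big]=0. \tag{1}
$$

### 2.2 Parameter Estimation

The tick loss $\ell_\gamma(z,w)=(\mathbf 1\{w\le z\}-\gamma)(z-w)$ satisfies

$$
\ell_\gamma(z+\delta,w)-\ell_\gamma(z,w)=\int_0^\delta\big(\mathbf 1\{w\le z+s\}-\gamma\big)\,\mathrm ds. \tag{2}
$$

In particular, it is 1-Lipschitz in $z$. DH's estimator $\hat\theta_n=(\hat\theta_n^v,\hat\theta_n^c)$ minimizes the two scores of Fissler and Hoga (2024) in turn:

$$
\begin{aligned}
\hat\theta_n^v&\in\operatorname*{arg\,min}_{\theta^v\in\Theta^v}S_n^v(\theta^v),
& S_n^v(\theta^v)&=\frac1n\sum_{t=1}^n\ell_\beta\big(v_t(\theta^v),X_t\big),\\
\hat\theta_n^c&\in\operatorname*{arg\,min}_{\theta^c\in\Theta^c}S_n^c(\hat\theta_n^v,\theta^c),
& S_n^c(\theta^v,\theta^c)&=\frac1n\sum_{t=1}^n\mathbf 1\{X_t>v_t(\theta^v)\}\,\ell_\alpha\big(c_t(\theta^c),Y_t\big).
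\end{aligned}
$$

We allow any measurable choice of minimizers. Such a choice exists when $\Theta$ is compact and the models are continuous, as DH assume.

## 3 Asymptotic Properties of the Estimators

### 3.1 Consistency

Throughout, $K$ is a finite constant, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\partial_i$ is the derivative in the $i$-th argument. Conditions indexed by $t$ are required to hold almost surely for all $t$.

**Assumption 1.**

(i) The model is correctly specified.

(ii) $f_t^X\le K$, and the functions $f_t^X$, $f_t^Y$ and $\partial_2F_t(x,\cdot)$, $x\in\mathbb R$, are $K$-Lipschitz.

(iii) The scores are integrable, and $\sup_\Theta|S_n^j-\mathbb ES_n^j|=o_{\mathbb P}(1)$ for $j\in\{v,c\}$.

(iv) For some $f_0>0$, put

$$
\begin{aligned}
\pi_n^v(\theta^v,\tau)&=\frac1n\sum_{t=1}^n\mathbb P\big\{|v_t(\theta^v)-v_t^0|>\tau,\ f_t^X(v_t^0)>f_0\big\},\\
\pi_n^c(\theta^c,\tau)&=\frac1n\sum_{t=1}^n\mathbb P\Big\{|c_t(\theta^c)-c_t^0|>\tau,\ \int_{v_t^0}^\infty f_t(x,c_t^0)\,\mathrm dx>f_0\Big\}.
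\end{aligned}
$$

For each $\xi>0$ there is a $\tau>0$ such that

$$
\liminf_{n\to\infty}\ \inf_{\|\theta^j-\theta_0^j\|\ge\xi}\pi_n^j(\theta^j,\tau)>0,\qquad j\in\{v,c\}.
$$

(v) There are $\mathcal F_{t-1}$-measurable $V_t,C_t\ge0$ with $\mathbb E[V_tC_t]\le K$ such that $|c_t(\cdot)|\le C_t$ on $\Theta^c$, and $|v_t(\theta^v)-v_t^0|\le V_t\|\theta^v-\theta_0^v\|$ on a fixed neighborhood of $\theta_0^v$.

These conditions are drawn from DH's Assumption 1. Items (i)–(iii) are contained in their (i), (iii)–(v) and (vii). Item (v) follows from their (x)–(xii) by the mean value theorem. Item (iv) is their (viii), read uniformly, with $f_0$ the smaller of their two density thresholds. DH condition on the density events instead of intersecting with them. This makes no difference, because their (v) keeps the probabilities of those events away from zero. We do not use stationarity, positivity of the joint density, or their bound on $\mathbb E|Y_t|^{1+\iota}$.

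**Theorem 1.** *Under Assumption 1, $\hat\theta_n^v\to\theta_0^v$ and $\hat\theta_n^c\to\theta_0^c$ in probability.*

**Proof:** See Appendix A. ∎

The *pointwise* version of item (iv) asks only that $\liminf_n\pi_n^j(\theta^j,\tau)>0$ for each $\theta^j$ with $\|\theta^j-\theta_0^j\|\ge\xi$. The next result compares the two versions. Neither theorem depends on it.

**Proposition 1.** *(a) Let $\Theta$ be compact. Suppose that each of $\{v_t(\cdot)\}$ and $\{c_t(\cdot)\}$ is either a strictly stationary sequence of continuous random functions, or Lipschitz on its parameter space with Lipschitz constants bounded in $L^1$. Then the pointwise version implies Assumption 1 (iv).*

*(b) There is a model that satisfies all of DH's Assumption 1, with identification read pointwise, for which $\hat\theta_n^c$ is inconsistent.*

**Proof:** See Appendix C. ∎

Part (a) covers the stationary CCC–GARCH and vector autoregressive models for which DH verify their conditions.

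### 3.2 Asymptotic Normality

Define the $(p+q)\times2$ matrix $D_t(\theta)$ and the $2\times2$ matrix $H_t$ by

$$
D_t(\theta)=\begin{pmatrix}\nabla v_t(\theta^v)&0\\0&\nabla c_t(\theta^c)\end{pmatrix},\qquad
H_t=\begin{pmatrix}f_t^X(v_t^0)&0\\ \alpha f_t^X(v_t^0)-\partial_1F_t(v_t^0,c_t^0)&\ f_t^Y(c_t^0)-\partial_2F_t(v_t^0,c_t^0)\end{pmatrix}.
$$

Let $D_t=D_t(\theta_0)$, $J_t=D_tH_tD_t'$ and $\Omega=\operatorname{diag}\big(\beta(1-\beta),\,\alpha(1-\alpha)(1-\beta)\big)$. The matrices in DH's Theorem 3 are then

$$
\Gamma_n=\frac1n\sum_{t=1}^n\mathbb EJ_t=\begin{pmatrix}\Lambda_n&0\\ \Lambda_{n,(2)}&\Lambda_{n,(1)}\end{pmatrix},\qquad
M_n=\frac1n\sum_{t=1}^n\mathbb E[D_t\Omega D_t'].
$$

**Assumption 2.**

(i) The models are twice continuously differentiable on a closed ball $\mathcal N\subset\operatorname{int}\Theta$ of positive radius around $\theta_0$. There are $\mathcal F_{t-1}$-measurable $G_t\ge1$ with $\sup_t\mathbb EG_t^3<\infty$ such that, on $\mathcal N$,
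$$\|\nabla v_t\|+\|\nabla c_t\|\le G_t,\qquad \|\nabla^2v_t\|+\|\nabla^2c_t\|\le G_t^2.$$

(ii) $f_t^Y\le K$, $f_t\le K$, and the functions $\partial_1F_t(\cdot,y)$, $y\in\mathbb R$, are $K$-Lipschitz.

(iii) For large $n$, the eigenvalues of $M_n$, $\Lambda_n$ and $\Lambda_{n,(1)}$ are bounded away from zero.

(iv) The sequence $\zeta_t=(X_t,Y_t,v_t^0,c_t^0,D_t)$ is strongly mixing, that is, its mixing coefficients $\alpha_{\rm mix}(m)$ tend to zero.

DH's Assumptions 1 and 2 imply these conditions: in their notation, take $G_t=1+V_1+C_1+(V_2+C_2)^{1/2}$. We do not need their Lipschitz Hessians, their implicit-function condition (ix), their bound (x) on ties, or a mixing rate. Nor do we need $\Lambda_{n,(2)}$ to have full rank. That requirement rules out conditionally independent $X_t$ and $Y_t$, for which $\Lambda_{n,(2)}=0$.

**Theorem 2.** *Let Assumption 1 (i)–(ii) and Assumption 2 hold, and let $\hat\theta_n$ be consistent, as it is under all of Assumption 1. Then*

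$$
\sqrt n\,M_n^{-1/2}\Gamma_n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,I).
$$

**Proof:** See Appendix B. ∎

The proof quotes two textbook results, the martingale central limit theorem and the covariance inequality for bounded mixing variables. Neither involves a supremum over parameters. The required uniformity is proved directly in Lemma 1, which yields the rate and the limit distribution together.

## 4 Conclusion

Under Assumptions 1 and 2, the jump in the second-step objective causes little extra work. For consistency, it disappears in expectation. For asymptotic normality, rounding the estimator changes only $O_{\mathbb P}(\log n)$ of the indicators. The normality argument does rely on correct specification, which makes the score derivatives at $\theta_0$ martingale differences, and we make no claim for misspecified models.

# Appendix

## Notation

Sums run over $t=1,\dots,n$ and limits are taken as $n\to\infty$. The letter $L$ stands for a finite constant, independent of $n$, $t$ and $\theta$, whose value may differ between occurrences.

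## A Proof of Theorem 1

Center the objectives by setting

$$
Q_n^v(\theta^v)=S_n^v(\theta^v)-S_n^v(\theta_0^v),\qquad
Q_n^c(\theta^v,\theta^c)=S_n^c(\theta^v,\theta^c)-S_n^c(\theta^v,\theta_0^c).
$$

Let $\bar Q_n^v$ and $\bar Q_n^c$ be their expectations at fixed parameters. Both centered objectives are nonpositive at the estimator, so Assumption 1 (iii) gives

$$
\bar Q_n^v(\hat\theta_n^v)\le o_{\mathbb P}(1),\qquad \bar Q_n^c(\hat\theta_n^v,\hat\theta_n^c)\le o_{\mathbb P}(1). \tag{A.1}
$$

We prove two deterministic facts below. For every $\xi>0$,

$$
\liminf_n\inf_{\|\theta^v-\theta_0^v\|\ge\xi}\bar Q_n^v(\theta^v)>0,\qquad
\liminf_n\inf_{\|\theta^c-\theta_0^c\|\ge\xi}\bar Q_n^c(\theta_0^v,\theta^c)>0. \tag{A.2}
$$

For $\theta^v$ in the neighborhood of Assumption 1 (v), all $\theta^c$ and all $n$,

$$
\big|\bar Q_n^c(\theta^v,\theta^c)-\bar Q_n^c(\theta_0^v,\theta^c)\big|\le2K^2\|\theta^v-\theta_0^v\|. \tag{A.3}
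$$

The first halves of (A.1) and (A.2) show that $\hat\theta_n^v$ is consistent. Then (A.1) and (A.3) give $\bar Q_n^c(\theta_0^v,\hat\theta_n^c)\le o_{\mathbb P}(1)$. By the second half of (A.2), $\hat\theta_n^c$ is consistent too. ∎

### A.1 Proofs of (A.2) and (A.3)

**Proof of (A.2):** Both functions are averages of terms of the form

$$
\mathbb E\big[w_t\{\ell_\gamma(z_t+\delta_t,W_t)-\ell_\gamma(z_t,W_t)\}\big],
$$

with the following entries.

| | $W_t$ | $w_t$ | $\gamma$ | $z_t$ | $\delta_t$ | $g_t$ |
|---|---|---|---|---|---|---|
| VaR | $X_t$ | $1$ | $\beta$ | $v_t^0$ | $v_t(\theta^v)-v_t^0$ | $f_t^X$ |
| CoVaR | $Y_t$ | $\mathbf 1\{X_t>v_t^0\}$ | $\alpha$ | $c_t^0$ | $c_t(\theta^c)-c_t^0$ | $\int_{v_t^0}^\infty f_t(x,\cdot)\,\mathrm dx=f_t^Y-\partial_2F_t(v_t^0,\cdot)$ |

Here $g_t\ge0$ is the density of the measure $B\mapsto\mathbb E_{t-1}[w_t\mathbf 1\{W_t\in B\}]$. It is $2K$-Lipschitz by Assumption 1 (ii). By (2), Fubini's theorem and (1),

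$$
\mathbb E_{t-1}\big[w_t\{\ell_\gamma(z_t+\delta_t,W_t)-\ell_\gamma(z_t,W_t)\}\big]
=\int_0^{\delta_t}\!\!\int_0^s g_t(z_t+u)\,\mathrm du\,\mathrm ds.
$$

The double integral is nonnegative and does not decrease as $\delta_t$ moves away from zero in either direction.

Take $\tau$ from Assumption 1 (iv). Lowering $\tau$ cannot reduce $\pi_n^j$, so we may assume $\tau\le f_0/(4K)$. If $g_t(z_t)>f_0$, then $g_t\ge f_0/2$ on $[z_t-\tau,z_t+\tau]$. The double integral is therefore at least

$$
\tfrac14f_0\tau^2\,\mathbf 1\{|\delta_t|>\tau,\ g_t(z_t)>f_0\}.
$$

Taking expectations and averaging bounds the two functions in (A.2) from below by $\frac14f_0\tau^2\pi_n^j(\theta^j,\tau)$, and Assumption 1 (iv) applies. ∎

**Proof of (A.3):** By (2), $|\ell_\alpha(c_t(\theta^c),Y_t)-\ell_\alpha(c_t^0,Y_t)|\le2C_t$. This bound is $\mathcal F_{t-1}$-measurable. Conditioning on $\mathcal F_{t-1}$ thus bounds the left side of (A.3) by

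$$
\frac2n\sum\mathbb E\Big[C_t\big|F_t^X(v_t(\theta^v))-F_t^X(v_t^0)\big|\Big]
\le\frac{2K}n\sum\mathbb E[C_tV_t]\,\|\theta^v-\theta_0^v\|
\le2K^2\|\theta^v-\theta_0^v\|.\qquad∎
$$

## B Proof of Theorem 2

For $z\in\mathbb R^2$ and $\theta\in\mathcal N$, let

$$
I_t(z)=\begin{pmatrix}\mathbf 1\{X_t\le v_t^0+z_1\}-\beta\\ \mathbf 1\{X_t>v_t^0+z_1\}\big(\mathbf 1\{Y_t\le c_t^0+z_2\}-\alpha\big)\end{pmatrix},\qquad
\Delta_t(\theta)=\begin{pmatrix}v_t(\theta^v)-v_t^0\\ c_t(\theta^c)-c_t^0\end{pmatrix}.
$$

Put $\psi_t(\theta)=D_t(\theta)I_t(\Delta_t(\theta))$, so that $\|\psi_t(\theta)\|\le G_t$. When the residuals $X_t-v_t(\theta^v)$ and $Y_t-c_t(\theta^c)$ are nonzero, $\psi_t(\theta)$ stacks the $\theta^v$-gradient of the $t$-th VaR score and the $\theta^c$-gradient of the $t$-th CoVaR score.

For $\eta\in\mathcal N$ and $r\ge0$, we flag small residuals by

$$
\chi_t(\eta,r)=\mathbf 1\big\{|X_t-v_t(\eta^v)|\le G_tr\ \text{ or }\ |Y_t-c_t(\eta^c)|\le G_tr\big\}.
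$$

Let $\theta\in\mathcal N$ satisfy $\|\theta-\eta\|\le r$. If $\chi_t(\eta,r)=0$, both residuals at $\theta$ are nonzero and have the same signs as at $\eta$. Moreover, $\|D_t(\theta)-D_t(\eta)\|\le G_t^2r$, and the marginal densities are at most $K$. Hence

$$
\|\psi_t(\theta)-\psi_t(\eta)\|\le G_t^2r+G_t\chi_t(\eta,r),\qquad
\mathbb E_{t-1}\chi_t(\eta,r)\le4KG_tr. \tag{B.1}
$$

Set $d=p+q$, $b=n^{2/5}$ and $\bar G=n^{-1}\sum G_t^3=O_{\mathbb P}(1)$. Fix a deterministic set $T_n\subset\mathcal N$ of $O(n^d)$ points such that every point of $\mathcal N$ is within $1/n$ of $T_n$. The next two lemmas hold under the assumptions of Theorem 2 and are proved in Section B.1.

**Lemma 1.** *With probability tending to one, $\max_{t\le n}G_t\le b$ and, for all $\eta\in T_n$ with $h=\eta-\theta_0$,*

$$
\sum\chi_t(\eta,1/n)\le L(\bar G+\log n), \tag{B.2}
$$

$$
\Big\|\sum\big[\psi_t(\eta)-\psi_t(\theta_0)-J_th\big]\Big\|\le Lb\log n+Ln\bar G\,\|h\|\big(b^{-1}+\|h\|\big). \tag{B.3}
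$$

**Lemma 2.** *Let $Z_n=n^{-1/2}\sum\psi_t(\theta_0)$. Then $n^{-1}\sum J_t-\Gamma_n=o_{\mathbb P}(1)$ and $M_n^{-1/2}Z_n\xrightarrow{d}N(0,I)$.*

**Proof of Theorem 2:** We may work on the event that the conclusions of Lemma 1 hold and $\hat\theta_n\in\operatorname{int}\mathcal N$. Let $\hat\eta$ be a point of $T_n$ nearest to $\hat\theta_n$, and let $B=\{t\le n:\chi_t(\hat\eta,1/n)=1\}$. By (B.2), $|B|=O_{\mathbb P}(\log n)$.

Consider either of the functions $nS_n^v(\cdot)$ and $nS_n^c(\hat\theta_n^v,\cdot)$ near its minimizer. The summands with $t\notin B$ are differentiable at the minimizer. The others add up to a function that is $b|B|$-Lipschitz. The gradient of the differentiable part therefore has norm at most $b|B|$, since otherwise a small step against it would lower the objective. Using this for both functions gives

$$
\Big\|\sum_{t\notin B}\psi_t(\hat\theta_n)\Big\|\le2b|B|.
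$$

By (B.1), replacing $\hat\theta_n$ with $\hat\eta$ changes this sum by at most $\bar G$. Adding the terms with $t\in B$ changes it by at most $b|B|$. Thus

$$
\Big\|\sum\psi_t(\hat\eta)\Big\|\le3b|B|+\bar G=o_{\mathbb P}(\sqrt n).
$$

Now apply (B.3) with $\hat h=\hat\eta-\theta_0$, which is $o_{\mathbb P}(1)$ by consistency. Dividing by $\sqrt n$ and using the first part of Lemma 2, we get

$$
\|Z_n+\Gamma_n\sqrt n\,\hat h\|\le o_{\mathbb P}(1)\big(1+\sqrt n\|\hat h\|\big).
$$

The matrices $\Gamma_n$ and $M_n$ are bounded. For large $n$ so are their inverses, by Assumption 2 (iii) and because $\Gamma_n$ is block triangular. Since $Z_n=O_{\mathbb P}(1)$, the last display gives first $\sqrt n\,\hat h=O_{\mathbb P}(1)$ and then $\Gamma_n\sqrt n\,\hat h=-Z_n+o_{\mathbb P}(1)$. As $\|\hat\eta-\hat\theta_n\|\le1/n$, the second part of Lemma 2 completes the proof. ∎

### B.1 Proofs of Lemmas 1 and 2

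Both proofs use an expansion of

$$
m_t(z)=\mathbb E_{t-1}I_t(z)=\begin{pmatrix}F_t^X(v_t^0+z_1)-\beta\\ F_t^Y(c_t^0+z_2)-F_t(v_t^0+z_1,c_t^0+z_2)-\alpha\{1-F_t^X(v_t^0+z_1)\}\end{pmatrix}.
$$

The term $F_t(v_t^0+z_1,c_t^0+z_2)$ differs from $F_t(v_t^0+z_1,c_t^0)+F_t(v_t^0,c_t^0+z_2)-F_t(v_t^0,c_t^0)$ by the mass of a rectangle, which is at most $K|z_1z_2|$. After this substitution, each term depends on at most one coordinate of $z$. Its derivative is $K$-Lipschitz by assumption, and bounded by $K$ because $0\le\partial_1F_t\le f_t^X$ and $0\le\partial_2F_t\le f_t^Y$. Since $m_t(0)=0$ by (1), we obtain for all $z\in\mathbb R^2$

$$
\|H_t\|\le L,\qquad\|m_t(z)\|\le L\|z\|,\qquad\|m_t(z)-H_tz\|\le L\|z\|^2. \tag{B.4}
$$

The middle bound follows from the other two for $\|z\|\le1$, and from boundedness of $m_t$ otherwise.

**Proof of Lemma 1:** For $\mathcal F_t$-measurable $\xi_t$ with $|\xi_t|\le1$ and any $x>0$,

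$$
\mathbb P\Big\{\Big|\sum(\xi_t-\mathbb E_{t-1}\xi_t)\Big|>\sum\mathbb E_{t-1}\xi_t^2+x\Big\}\le2e^{-x}. \tag{B.5}
$$

This is a form of Freedman's (1975) inequality; compare Beygelzimer et al. (2011, Theorem 1). To prove it, note that $e^y\le1+y+y^2$ for $|y|\le1$, so that $\mathbb E_{t-1}e^{\xi_t}\le\exp(\mathbb E_{t-1}\xi_t+\mathbb E_{t-1}\xi_t^2)$. By iterated conditioning, $\exp\sum(\xi_t-\mathbb E_{t-1}\xi_t-\mathbb E_{t-1}\xi_t^2)$ has mean at most one. Apply Markov's inequality, and repeat with $-\xi_t$.

For each $\eta\in T_n$, use (B.5) with $x=(d+1)\log n$ and $d+1$ choices of $\xi_t$. These are the flag $\chi_t(\eta,1/n)$ and the $d$ coordinates of

$$
(2b)^{-1}\mathbf 1\{G_t\le b\}\big[\psi_t(\eta)-\psi_t(\theta_0)\big].
$$

The exceptional events have total probability $O(n^de^{-x})=O(1/n)$. In addition, $\mathbb P\{\max_{t\le n}G_t>b\}\le Lnb^{-3}\to0$. We work outside all of these events.

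For the flag, $\chi_t^2=\chi_t$ and (B.1) give $\sum\chi_t(\eta,1/n)\le8K\bar G+x$. This is (B.2).

For the other choices, $\|\psi_t(\eta)-\psi_t(\theta_0)\|\le2G_t$ and (B.1), applied with center $\theta_0$ and $r=\|h\|$, give

$$
\mathbb E_{t-1}\|\psi_t(\eta)-\psi_t(\theta_0)\|^2\le2(1+4K)G_t^3\|h\|.
$$

Since $G_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_{t-1}\psi_t(\theta_0)=0$, multiplying the bound in (B.5) by $2b$ yields

$$
\Big\|\sum\big[\psi_t(\eta)-\psi_t(\theta_0)-\mathbb E_{t-1}\psi_t(\eta)\big]\Big\|\le Lb^{-1}n\bar G\|h\|+Lb\log n.
$$

It remains to replace $\mathbb E_{t-1}\psi_t(\eta)$ by $J_th$. Write $\Delta=\Delta_t(\eta)$, so that $\|\Delta\|\le G_t\|h\|$ and $\|\Delta-D_t'h\|\le G_t^2\|h\|^2$. Then

$$
\mathbb E_{t-1}\psi_t(\eta)-J_th=[D_t(\eta)-D_t]\,m_t(\Delta)+D_t[m_t(\Delta)-H_t\Delta]+D_tH_t[\Delta-D_t'h].
$$

By (B.4), each of the three terms has norm at most $LG_t^3\|h\|^2$. Summing over $t$ gives (B.3). ∎

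**Proof of Lemma 2:** We use two results from Hall and Heyde (1980, Theorem A.5 and Corollary 3.1).

- If $U$ and $U'$ are functions of $\zeta_s$ and $\zeta_{s+m}$, both bounded by $a$, then $|\operatorname{Cov}(U,U')|\le4a^2\alpha_{\rm mix}(m)$.
- If $\xi_{nt}$ are martingale differences for $(\mathcal F_t)$, with $\sum\mathbb E_{t-1}\xi_{nt}^2\to1$ in probability and $\sum\mathbb E|\xi_{nt}|^3\to0$, then $\sum\xi_{nt}\xrightarrow{d}N(0,1)$.

The first implies that functions $U_t$ of $\zeta_t$ with $\sup_t\mathbb E\|U_t\|^{3/2}<\infty$ satisfy

$$
\mathbb E\Big\|\frac1n\sum(U_t-\mathbb EU_t)\Big\|\to0. \tag{B.6}
$$

Indeed, truncate each coordinate at level $a$. The variance of the truncated average tends to zero. The remainder has $L^1$-norm $O(a^{-1/2})$ uniformly in $n$, and $a$ is arbitrary.

The matrix $J_t$ involves conditional densities and need not be a function of $\zeta_t$, so we approximate it by a difference quotient. For a unit vector $e\in\mathbb R^d$ and $\delta>0$, let $U_t=\delta^{-1}D_tI_t(\delta D_t'e)$. This is a function of $\zeta_t$ with $\|U_t\|\le G_t/\delta$. By (B.4),

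$$
\|\mathbb E_{t-1}U_t-J_te\|\le L\delta G_t^3.
$$

Also, $n^{-1}\sum(U_t-\mathbb E_{t-1}U_t)\to0$ in $L^2$, because martingale differences are orthogonal. Together with (B.6), this gives

$$
\limsup_n\,\mathbb E\Big\|\frac1n\sum(J_t-\mathbb EJ_t)e\Big\|\le2L\delta\sup_t\mathbb EG_t^3.
$$

Letting $\delta\downarrow0$ proves the first claim.

Next, (1) gives $\mathbb E_{t-1}[I_t(0)I_t(0)']=\Omega$. The off-diagonal entry vanishes because the product of the two coordinates of $I_t(0)$ equals $-\beta$ times the second coordinate. Hence the $\psi_t(\theta_0)$ are martingale differences with conditional variances $D_t\Omega D_t'$. By (B.6), the average of these variances is $M_n+o_{\mathbb P}(1)$. The variables $\xi_{nt}=n^{-1/2}e'M_n^{-1/2}\psi_t(\theta_0)$ therefore satisfy $\sum\mathbb E_{t-1}\xi_{nt}^2\to1$ in probability and $\sum\mathbb E|\xi_{nt}|^3=O(n^{-1/2})$. The second claim follows by the Cramér–Wold device. ∎

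## C Proof of Proposition 1

**(a)** We treat the VaR model; the argument for the CoVaR model is the same. Fix $\xi>0$ and the corresponding $\tau$. For $\theta$ in the compact set $\{\theta\in\Theta^v:\|\theta-\theta_0^v\|\ge\xi\}$, put $3\varepsilon_\theta=\liminf_n\pi_n^v(\theta,\tau)>0$. Under either hypothesis, $\theta$ has a neighborhood on which

$$
\sup_t\mathbb P\{|v_t(\eta)-v_t(\theta)|>\tau/2\}\le\varepsilon_\theta.
$$

For all $\eta$ in this neighborhood and all $n$ beyond some $n_\theta$, we then have $\pi_n^v(\eta,\tau/2)\ge\pi_n^v(\theta,\tau)-\varepsilon_\theta\ge\varepsilon_\theta$. A finite subcover gives Assumption 1 (iv) with $\tau/2$ in place of $\tau$.

**(b)** Let $(X_t,Y_t)'$ be i.i.d. $N(0,I)$ with its natural filtration, and let $\alpha=\beta=1/2$. The VaR and the CoVaR are then zero. Take $\Theta^v=\{0\}$ and $v_t(\theta^v)=\theta^v$.

Write points of the Cantor set $\mathcal C$ as $s=\sum_{t\ge1}2d_t(s)3^{-t}$, where the digits $d_t(s)\in\{0,1\}$ are continuous on $\mathcal C$. Let $\theta_0^c=(-1,0)$ and $\Theta^c=\{\theta_0^c\}\cup([0,1]\times\mathcal C)$. Define $c_t(\theta_0^c)=0$ and, on the rest of $\Theta^c$,

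$$
c_t(a,s)=\kappa_t(a)+t^{-1/4}d_t(s),\qquad \kappa_t(a)=\min\{ta,1\}+\max\{1-t^4a,0\}.
$$

The model is correctly specified, deterministic, continuous and bounded on a compact parameter space, and the data are Gaussian. Of DH's conditions, only identification and the uniform law of large numbers need an argument.

For each fixed $a\in[0,1]$, we have $\kappa_t(a)=1$ for all large $t$. Pointwise identification therefore holds with $\tau=1/2$.

The ordinary law of large numbers covers $S_n^v(0)$ and $S_n^c(0,\theta_0^c)$, so it remains to treat $Q_n^c(0,\cdot)$ from Appendix A. Drop the terms $t^{-1/4}d_t(s)$ and round $a$ to a multiple of $n^{-5}$. By (2), this changes $Q_n^c$ and its mean by $O(n^{-1/4})$ uniformly. We are left with $n^5+1$ averages of independent variables in $[-1,1]$. By Hoeffding's (1963) inequality, each deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$. A union bound gives the uniform law.

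Finally, take $a=n^{-2}$, so that $\sum\kappa_t(a)\le1+\sqrt n$. Choose $s$ with $d_t(s)=\mathbf 1\{Y_t>1\}$ for $t\le n$. Since $\ell_{1/2}(c,y)=|y-c|/2$,

$$
2n\,Q_n^c\big(0,(a,s)\big)\le1+\sqrt n-n^{-1/4}\sum\mathbf 1\{X_t>0,\ Y_t>1\}\longrightarrow-\infty\quad\text{a.s.}
$$

Almost surely, then, $\theta_0^c$ is not a minimizer for any large $n$, and so $\|\hat\theta_n^c-\theta_0^c\|\ge1$. ∎
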